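\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\train}{train}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Scaling Bounds for Profit-Optimal LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A firm that trains a large language model (LLM) must weigh the demand created by a better model against the cost of building and serving it. \citet{hao2026} model this tradeoff, and their main theorem bounds the profit-optimal model size, data budget, and training expenditure in terms of hardware and algorithmic efficiency. Their proof reduces profit to a function of one variable and estimates the five terms of its derivative. We give a shorter proof that skips this reduction. If sales are kept as a separate variable, inference cost can be dropped from each of two first-order conditions, and what remains is one inequality from which the theorem can be read off. The argument dispenses with two of the original hypotheses, and it covers negative demand exponents, for which the original calculation has a sign error. As a supplement, we show that the inequality is asymptotically an equality, which determines the exact growth rates.
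\end{abstract}

\section{Introduction}

Scaling laws describe how the quality of an LLM grows with its parameter count $n$ and its number of training tokens $d$ \citep{kaplan2020,hoffmann2022}. They do not say how much quality is worth paying for. \citet{hao2026} study that question for a monopolist who trains an LLM and sells its output. Their main result (their Theorem~1) bounds the optimal $n$ and $d$ by $O(E^{1/(1+\alpha\gamma)})$, with explicit dependence on parameter and data efficiency. Here $E$ is hardware efficiency, $\alpha$ is the scaling exponent, and $\gamma \neq 0$ governs how demand responds to quality.

The only earlier proof we know of is theirs. It solves for the number of tokens sold, substitutes the answer into the profit function, expands the derivative into five terms, and rearranges these using two side conditions to control signs.

In this paper, we show that the expansion can be avoided. After recalling the model (Section~\ref{sec:setup}), we differentiate profit with sales held fixed. The condition for model size then bounds training cost in terms of sales, and the condition for sales bounds sales in terms of demand (Section~\ref{sec:behavior}). Chaining the two gives the theorem (Section~\ref{sec:poly}). \emph{The entire proof consists of Lemma~\ref{lem:key} and Appendix~\ref{app:poly}}, and it uses no outside result.

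The rest of the paper is not needed for that proof. The same lemma handles logarithmic demand, which Hao and Merrill treat by a second calculation (Section~\ref{sec:log}). It also yields the sharper rates that they leave to future work (Section~\ref{sec:exact}). We end by comparing the two proofs and their assumptions (Section~\ref{sec:discussion}).

\section{Setup: The LLM Firm and Its Profit} \label{sec:setup}

We use the model and notation of \citet{hao2026}. As in their theorem, parameters and data share one scaling exponent $\alpha = \beta > 0$.

\subsection{Demand and Scaling}

A firm that sells $t$ tokens from an LLM of quality $q$ receives $\omega f(q) - \delta t$ per token, where $\omega, \delta > 0$ and
\[
f(q) = \frac{1 - q^{-\gamma}}{\gamma} \quad (\gamma \neq 0),
\qquad\qquad
f(q) = \ln q \quad (\gamma = 0).
\]
In either case $f$ is increasing, $f(1) = 0$, and $qf'(q) = q^{-\gamma}$. We define $f(0)$ as a limit, possibly $-\infty$. Quality follows the \emph{Leontief scaling law}
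\[
q(n,d) = \min\{an^\alpha, bd^\alpha\},
\]
with parameter efficiency $a > 0$ and data efficiency $b > 0$. The two terms agree exactly when $d = \rho n$, where $\rho \triangleq (a/b)^{1/\alpha}$.

We assume $1 + \alpha\gamma > 0$ throughout. This covers Hao and Merrill's range $\alpha \leq 1$, $\gamma \geq -1$, apart from the point $(\alpha,\gamma) = (1,-1)$, where the exponents in their theorem are undefined.

\subsection{Profit Maximization}

Training takes $6nd$ FLOPs, each token sold takes $2n$ FLOPs, and a dollar buys $E > 0$ FLOPs. Training expenditure is thus $C_{\train} = 6nd/E$, and profit is
\[
\pi(n,d,t) = \omega t f(q(n,d)) - \delta t^2 - \frac{6nd + 2nt}{E}.
\]
A \emph{solution} $(n^*,d^*,t^*)$ maximizes $\pi$ over $n,d,t \geq 0$. A firm that sells nothing has no revenue. If that is optimal, we take its solution to be $(0,0,0)$, which satisfies all of our upper bounds. This case does not arise for large $E$, since any fixed LLM with $q > 1$ eventually makes a profit.

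\paragraph{Related Approaches.} Reading a monopolist's spending on demand from separate first-order conditions is a classical idea, due to \citet{dorfman1954} for advertising and quality; see also \citet{spence1975}. Our proof applies that idea to training expenditure. \citet[Eq.~10]{huang2026} obtain a condition of the same kind for competing LLM firms under logit demand. Earlier work on LLM scaling accounts for inference cost \citep{sardana2024} and for quality-dependent demand \citep{villalobos2022}.

\section{Behavior of the Firm at an Optimum} \label{sec:behavior}

All of our bounds come from the following inequality, which holds for every $\gamma$. Write $\kappa \triangleq \alpha\omega^2/(24\delta)$.

\begin{lemma} \label{lem:key}
Let $(n,d,t)$ be a solution with $t > 0$. Then $d = \rho n$, the quality is $q = an^\alpha$, and
\begin{equation} \label{eq:key}
n^2 \leq \frac{\kappa E}{\rho}\, f(q)\, q^{-\gamma}.
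\end{equation}
\end{lemma}

\begin{proof}
Optimal profit is at least $0$, so $f(q)$ is finite. The first-order condition in $t$ is
\begin{equation} \label{eq:t}
2\delta t = \omega f(q) - \frac{2n}{E}.
\end{equation}
Hence $f(q) > 0$, so $q > 1$ and $n,d > 0$. We must have $an^\alpha = bd^\alpha$, since otherwise trimming the input in excess would save money at no loss of quality. Thus $d = \rho n$ and $q = an^\alpha$.

Now hold $t$ fixed and differentiate $\pi(n,\rho n,t)$ in $n$. After multiplication by $n$, the first-order condition is
\begin{equation} \label{eq:n}
\frac{12\rho n^2}{E} = t\left(\alpha\omega q^{-\gamma} - \frac{2n}{E}\right).
\end{equation}
Dropping the inference cost $2n/E$ from \eqref{eq:n} and then from \eqref{eq:t} gives
\[
\frac{12\rho n^2}{E} \leq t \cdot \alpha\omega q^{-\gamma} \leq \frac{\omega f(q)}{2\delta} \cdot \alpha\omega q^{-\gamma},
\]
which is \eqref{eq:key}.
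\end{proof}

The first paragraph of this proof rederives what we need from Lemmas~1 and~2 of \citet{hao2026}. The two arguments part ways at \eqref{eq:n}.

\section{Profit-Optimal Scaling from One Inequality} \label{sec:scaling}

To turn Lemma~\ref{lem:key} into a bound on $n^*$, it is enough to bound $f(q)$.

\subsection{Polynomial Demand ($\gamma \neq 0$)} \label{sec:poly}

Here $f$ is a difference of two positive terms, and we discard the one that is subtracted. Appendix~\ref{app:poly} carries this out and proves the main theorem.

\begin{theorem} \label{thm:main}
Let $\gamma \neq 0$, and put $M = \max\{1, \kappa/|\gamma|\}$ and $E_0 = \rho a^{\max\{\gamma,0\}}$. For all $a,b,E > 0$, every solution satisfies
\begin{equation} \label{eq:main}
(n^*)^{1+\alpha\gamma} \leq \frac{M \max\{E,E_0\}}{\rho a^\gamma}.
\end{equation}
Consequently,
\begin{align*}
n^* &= O\left( \left(\frac{E}{\rho a^\gamma}\right)^{\frac{1}{1+\alpha\gamma}} \right)
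     = O\left( \frac{(Eb^{1/\alpha})^{\frac{1}{1+\alpha\gamma}}}{a^{1/\alpha}} \right), \\
d^* &= O\left( \left(\frac{\rho^{\alpha\gamma}E}{a^\gamma}\right)^{\frac{1}{1+\alpha\gamma}} \right)
     = O\left( \left(\frac{E}{b^\gamma}\right)^{\frac{1}{1+\alpha\gamma}} \right), \\
C^*_{\train} &= O\left( a^{-\frac{2\gamma}{1+\alpha\gamma}} \left(\frac{E}{\rho}\right)^{\frac{1-\alpha\gamma}{1+\alpha\gamma}} \right)
     = O\left( \frac{(Eb^{1/\alpha})^{\frac{1-\alpha\gamma}{1+\alpha\gamma}}}{a^{1/\alpha}} \right),
\end{align*}
where for $E \geq E_0$ the implied constants depend only on $\alpha,\gamma,\omega,\delta$.
\end{theorem}

These are all the conclusions of Theorem~1 of \citet{hao2026}, obtained without its hypotheses $\alpha\gamma \leq 1$ and $E > 1/(6\delta\rho)$. As in their paper, the $O$-notation refers to large $E$. Inequality \eqref{eq:main} also gives the bounds on their entire range $E > 1/(6\delta\rho)$, because there $E_0 \leq (6\delta\rho E_0)E$. The constants then depend on $a$ and $b$ as well, and Section~\ref{sec:assumptions} shows that this is unavoidable.

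\subsection{Logarithmic Demand ($\gamma = 0$)} \label{sec:log}

Lemma~\ref{lem:key} also gives Theorem~2 of \citet{hao2026}. The proof is in Appendix~\ref{app:log}.

\begin{theorem} \label{thm:log}
Let $\gamma = 0$. Every solution satisfies $n^* \leq \max\{1,\, a^{-2},\, (1+\alpha)\kappa aE/\rho\}$. Hence, for large $E$,
\[
n^* = O(aE/\rho), \qquad d^* = O(aE), \qquad C^*_{\train} = O(a^2E/\rho).
\]
\end{theorem}

\subsection{Exact Rates} \label{sec:exact}

Lemma~\ref{lem:key} discards only the cost of inference. In Appendix~\ref{app:exact} we show that this cost is asymptotically negligible, with the following consequence.

\begin{theorem} \label{thm:exact}
A solution always exists. Fix $\alpha,\gamma,\omega,\delta,b$, and let $a$ and $E$ vary so that $\rho E \to \infty$. Then the ratio of the two sides of \eqref{eq:key} tends to $1$, and
\begin{align*}
(n^*)^{2+\alpha\gamma} &\sim \frac{\kappa E}{\gamma\rho a^\gamma} && \text{if } \gamma > 0, \\
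(n^*)^{2} &\sim \frac{\alpha\kappa E\ln(\rho E)}{2\rho} && \text{if } \gamma = 0, \\
(n^*)^{2+2\alpha\gamma} &\sim \frac{\kappa E}{|\gamma|\rho a^{2\gamma}} && \text{if } \gamma < 0.
\end{align*}
\end{theorem}

For fixed $a$ and $b$, training expenditure is therefore of order $E^{-\alpha\gamma/(2+\alpha\gamma)}$, $\ln E$, and $E^{-\alpha\gamma/(1+\alpha\gamma)}$ in the three cases. In particular, it tends to zero as hardware improves if $\gamma > 0$. For $\alpha = 0.3$ and $\gamma = -1$, the exponents of $E$ in $n^*$ and $C^*_{\train}$ are about $0.71$ and $0.43$, compared with the upper bounds $1.43$ and $1.86$ from Theorem~\ref{thm:main}.

\section{Discussion: What Makes the Proof Simpler?} \label{sec:discussion}

\subsection{Comparison with the Existing Proof}

Eliminating $t$ between \eqref{eq:t} and \eqref{eq:n} gives
\begin{equation} \label{eq:product}
\frac{24\delta\rho n^2}{E} = \left(\omega f(q) - \frac{2n}{E}\right)\left(\alpha\omega q^{-\gamma} - \frac{2n}{E}\right).
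\end{equation}
This is the first-order condition of \citet[Appendix~C]{hao2026} in factored form. Both factors are positive at an optimum, so inference cost can only lower the product. Multiplying out hides this fact. It spreads inference cost over three terms and creates the coefficients $1 - \alpha\gamma$ and $1/(\delta E) - 6\rho$. The two extra hypotheses of the original theorem are there to fix the signs of these coefficients, and neither coefficient appears in our proof.

The original proof also rescales the condition by a multiple of $\gamma$, and later takes reciprocals in an inequality with one side proportional to $\gamma\,(6\rho - 1/(\delta E))$. That step is valid only for $\gamma > 0$. For $\gamma < 0$ it yields a negative upper bound on $(n^*)^{1+\alpha\gamma}$. Theorem~\ref{thm:main} shows that the conclusion is nonetheless correct for both signs.

The shorter argument loses nothing in the constants. For $\gamma > 0$, the original calculation uses $n^* \geq 1$. Under that assumption, \eqref{eq:key} and $f \leq 1/\gamma$ give $(n^*)^{1+\alpha\gamma} \leq \kappa E/(\gamma\rho a^\gamma)$ for every $E$, which is smaller than the explicit bound derived there.

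\subsection{The Assumption That $E$ Is Large} \label{sec:assumptions}

One might hope for a single constant that serves for all $a$, $b$, and $E > 1/(6\delta\rho)$. There is none, for any $\gamma \neq 0$. Write $X = E/(\rho a^\gamma)$, set $b = 1$, and let $a = \rho^\alpha \to \infty$.
\begin{itemize}
\item If $\gamma > 0$, take $E = 1$. Then $X \to 0$, and Theorem~\ref{thm:exact} gives $n^* = \Theta(X^{1/(2+\alpha\gamma)})$.
\item If $\gamma < 0$, take $E = \rho^{1+\alpha\gamma}$. Then $X = 1$, and Theorem~\ref{thm:exact} gives $(n^*)^{2+2\alpha\gamma} = \Theta(a^{|\gamma|})$.
\end{itemize}
In both cases $\rho E \to \infty$, yet $n^*/X^{1/(1+\alpha\gamma)} \to \infty$. So constants independent of $a$ and $b$ require a threshold such as $E_0$, whatever the method of proof.

\subsection{Future Work}

The Leontief law places every solution on the ray $d = \rho n$. Under the Chinchilla law \citep{hoffmann2022}, the ratio $d^*/n^*$ would depend on sales. One could still scale $n$ and $d$ together at fixed $t$, but the ratio would need its own estimate.

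\appendix

\section{Proof of the Polynomial Demand Result} \label{app:poly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $t^* > 0$. Write $n = n^*$ and $B = M\max\{E,E_0\}/\rho$, so that \eqref{eq:main} reads $n^{1+\alpha\gamma} \leq Ba^{-\gamma}$. We apply \eqref{eq:key} with $q = an^\alpha$.
\begin{itemize}
\item If $\gamma > 0$, then $f(q) \leq 1/\gamma$, so $n^{2+\alpha\gamma} \leq Ba^{-\gamma}$. Here $Ba^{-\gamma} \geq 1$, so
\[
n^{1+\alpha\gamma} \leq \max\{1, n^{2+\alpha\gamma}\} \leq Ba^{-\gamma}.
\]
\item If $\gamma < 0$, then $f(q) \leq q^{-\gamma}/|\gamma|$, so $n^{2+2\alpha\gamma} \leq Ba^{-2\gamma}$. Here $B \geq 1$, so
\[
n^{1+\alpha\gamma} \leq \sqrt{B}\,a^{-\gamma} \leq Ba^{-\gamma}.
\]
\end{itemize}
This proves \eqref{eq:main}. The first form of each $O$-bound follows from $d^* = \rho n$ and $C^*_{\train} = 6\rho n^2/E$, and the second by substituting $\rho = (a/b)^{1/\alpha}$.
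\end{proof}

\section{Proof of the Logarithmic Demand Result} \label{app:log}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Suppose $n = n^* \geq \max\{1,a^{-2}\}$. Then
\[
f(q) = \ln a + \alpha\ln n \leq a + \alpha\sqrt{n} \leq (1+\alpha)an,
\]
so \eqref{eq:key} gives $n \leq (1+\alpha)\kappa aE/\rho$. The other bounds follow from $d^* = \rho n^*$ and $C^*_{\train} = 6\rho (n^*)^2/E$.
\end{proof}

\section{Proof of the Exact Rates} \label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $Y = \rho E$. Since $1 + \alpha\gamma > 0$, for $q = bd^\alpha$ we have
\begin{equation} \label{eq:small}
f(q) = o(d) \quad\text{and}\quad q^{-\gamma} = o(d) \qquad \text{as } d \to \infty.
\end{equation}

\emph{A solution exists.} Trimming an excess input never lowers profit, so it suffices to maximize over the ray $d = \rho n$. There, the best choice of $t \geq 0$ yields the profit
\[
g(d) = \frac{1}{4\delta}\max\left\{0,\ \omega f(bd^\alpha) - \frac{2d}{Y}\right\}^2 - \frac{6d^2}{Y}.
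\]
This function is continuous on $[0,\infty)$ and tends to $-\infty$ by \eqref{eq:small}, so it attains its maximum.

\emph{The data budget diverges.} Fix any $D$ with $bD^\alpha > 1$. For $d \leq D$ we have $g(d) \leq \omega^2 f(bD^\alpha)^2/(4\delta)$. As $Y \to \infty$, $g(2D)$ tends to the strictly larger value $\omega^2 f(b(2D)^\alpha)^2/(4\delta)$. So for large $Y$, every solution has $t^* > 0$ and $d^* > D$. Thus $d = d^*$ and $q = bd^\alpha$ tend to infinity.

\emph{Inference cost is negligible.} By \eqref{eq:key} and $d = \rho n$,
\[
\frac{n}{E} \leq \frac{\kappa f(q)\,q^{-\gamma}}{d}.
\]
By \eqref{eq:small}, the right side is both $o(f(q))$ and $o(q^{-\gamma})$. Hence \eqref{eq:product} gives
\[
n^2 \sim \frac{\kappa E}{\rho}\, f(q)\,q^{-\gamma}.
\]
If $\gamma > 0$ then $f(q) \to 1/\gamma$, and if $\gamma < 0$ then $f(q) \sim q^{-\gamma}/|\gamma|$. Substituting $q = an^\alpha$ gives the stated rates in these cases. If $\gamma = 0$, the relation reads $d^2 \sim \alpha\kappa Y\ln d$. Taking logarithms gives $\ln d \sim \frac12\ln Y$, so $d^2 \sim \frac12\alpha\kappa Y\ln Y$. Dividing by $\rho^2$ completes the proof.
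\end{proof}

\end{document}
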